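\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\cN{\mathcal{N}}
\def\cJ{\mathcal{J}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator{\lip}{lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On stable and generic error bounds at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we compute the exact radius of stability of error bounds at infinity for arbitrary lower semicontinuous inequality systems. This gives a criterion that needs no qualification condition, is strictly weaker than the known conditions on subdifferentials at infinity, and is necessary as well as sufficient for stability. For semialgebraic and, more generally, definable systems, we show that the radius equals the distance to a lower-dimensional set of matrices. We deduce that Hoffman's error bound holds for almost every feasible affine perturbation of such a system.
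\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^n$ be closed, let $g=(g_1,\ldots,g_m)$ have lower semicontinuous (l.s.c.) components $g_i\colon\R^n\to\R\cup\{+\infty\}$, and consider the constraint set
\[
S:=\{x\in\Omega\;:\;g(x)\le 0\}.
\]
A nonempty set $S$ has a \emph{global (Hoffman) error bound} if, for some $\alpha>0$,
\begin{equation}\label{eb}
d(x;S)\le\alpha\|[g(x)]_+\|
\end{equation}
for all $x\in\Omega$. It has an \emph{error bound at infinity} if \eqref{eb} holds for all $x\in\Omega$ outside some ball.

Hoffman \cite{Hoffman} obtained the global bound for feasible linear systems. For l.s.c. functions, error bounds can be described through local and nonlocal slopes; see \cite{AC,CK,Han}. For polynomial and semialgebraic systems, much of the global theory concerns bounds of H\"older type; see \cite{DHP,Ha,HH}.

Error bounds at infinity were introduced by Tuyen \cite{Tuyen}. Using the subdifferentials at infinity of Kim, Nguyen and Pham \cite{KNP}, he proved in \cite[Theorem 3.1]{Tuyen} that, for $m=1$, such a bound holds if
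\begin{equation}\label{T}
\partial^\infty g(\infty)\cap(-N(\infty;\Omega))=\{0\}\quad\text{and}\quad 0\notin\partial g(\infty)+N(\infty;\Omega).
\end{equation}
Kien, Tuyen and Nghi \cite[Theorem 4.3]{KTN} then replaced \eqref{T} by its directional counterpart. These conditions are only sufficient, and the two theorems give no value for $\alpha$.

The stability of error bounds was studied by Luo and Tseng \cite{LT} for linear systems and in \cite{KLT,NKT,WTY} for convex ones. In particular, Ngai, Kruger and Th\'era \cite{NKT} tested subgradients along sequences with $g(x_k)/\|x_k\|\to0$, and Kruger, L\'opez and Th\'era \cite{KLT} gave lower and upper estimates for the radius of convex global error bounds. Gfrerer \cite{Gfrerer} described the stability of metric subregularity at a finite point by means of a critical limit set. Our constants are modelled on the constructions of \cite{Gfrerer,NKT}. Nguyen and Pham \cite{NP} carried the radius theorem of Dontchev, Lewis and Rockafellar \cite{DLR} over to metric regularity at infinity. Their result concerns small residuals and perturbations that tend to zero, whereas residuals and perturbations may both be unbounded here.

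In this paper, we attach two constants $\rho\le\rho_+$ to the system. For $m=1$ and $f:=g+\delta_\Omega$ they are
\[
\rho=\liminf_{x\to\infty}\max\Big\{\frac{|f(x)|}{\|x\|},d(0;\widehat\partial f(x))\Big\},\quad
\rho_+=\liminf_{\substack{x\to\infty\\ f(x)>0}}\max\Big\{\frac{f(x)}{\|x\|},d(0;\widehat\partial f(x))\Big\}.
\]
We prove that $\rho_+>0$ alone yields an error bound at infinity, with any constant $\alpha>1/\rho_+$. Moreover, $\rho$ is exactly the least Lipschitz modulus at infinity of a perturbation that destroys the bound, and $\rho_+$ plays the same role for perturbations that relax the constraints (Theorem \ref{main}). Condition \eqref{T} and its directional version imply $\rho>0$, but not conversely. We also find the exact radius for uniform global error bounds (Theorem \ref{global}).

We then show that, for definable data, the new criterion holds almost always. The matrices $A$ for which it fails for $g(x)-Ax$ form a closed set $\Sigma$ of dimension less than $mn$, and the constant $\rho$ of $g(x)-Ax$ equals $d(A;\Sigma)$ (Theorem \ref{EY}). Consequently, Hoffman's theorem extends to generic affine perturbations of every definable system, with no assumption of convexity, smoothness or compactness (Theorem \ref{generic}). A single relaxation parameter also suffices (Theorem \ref{relax}).

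Section \ref{S2} collects the tools we need. Section \ref{S3} treats general l.s.c. systems, and Section \ref{S4} treats definable ones.

\section{Preliminaries}\label{S2}

Vectors carry the Euclidean norm and matrices the operator norm. Inequalities between vectors, maxima and the positive part $[\cdot]_+$ are taken componentwise. We write $\B(x,\delta)$ for a closed ball, $\delta_\Omega$ for the indicator function of $\Omega$, and $x\to\infty$ for $\|x\|\to\infty$. We put $\inf\emptyset=+\infty$, so that $d(x;\emptyset)=+\infty$. The symbol $\Limsup$ denotes the Painlev\'e--Kuratowski outer limit.

\subsection{Normal cones and subdifferentials}

A vector $\nu$ belongs to the \emph{Fr\'echet normal cone} $\widehat N(z;D)$ to a set $D$ at $z\in D$ if
\[
\langle\nu,z'-z\rangle\le o(\|z'-z\|)\quad\text{as }z'\to z,\ z'\in D.
\]
For closed $D$, the graph of the \emph{limiting normal cone} $N(\cdot;D)$ is the closure of the graph of $\widehat N(\cdot;D)$. The \emph{Fr\'echet subdifferential} $\widehat\partial f(x)$ consists of the vectors $p$ with $(p,-1)\in\widehat N((x,f(x));\mathrm{epi}\,f)$. The \emph{limiting subdifferential} $\partial f(x)$ is defined in the same way with $N$.

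We use two elementary facts from \cite[Chapter 6]{RW}. If a $C^1$ function $\Phi$ has a local minimum on $D$ at $z$, then $-\nabla\Phi(z)\in\widehat N(z;D)$. If $\Psi$ is a $C^1$ diffeomorphism, then $\widehat N(z;\Psi^{-1}(D))=D\Psi(z)^T\widehat N(\Psi(z);D)$.

\begin{lemma}[{fuzzy sum rule, see \cite[Section 3.3]{BZ}}]\label{fuzzy}
Let $f_1,f_2\colon\R^n\to\R\cup\{+\infty\}$ be l.s.c., let $p\in\widehat\partial(f_1+f_2)(x)$, and let $\epsilon>0$. Then there are $x_i\in\B(x,\epsilon)$ and $p_i\in\widehat\partial f_i(x_i)$, $i=1,2$, with $\|p_1+p_2-p\|\le\epsilon$.
\end{lemma}

\subsection{Normal cones and subdifferentials at infinity}

For a unit vector $u$, write $x\xrightarrow{u}\infty$ if $x\to\infty$ and $x/\|x\|\to u$. The directional objects of \cite[Definition 3.1 and Proposition 3.6]{KTN} are
\begin{gather*}
N_\Omega(\infty;u)=\Limsup_{x\xrightarrow{u}\infty,\ x\in\Omega}\widehat N(x;\Omega),\\
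\partial f(\infty;u)=\Limsup_{x\xrightarrow{u}\infty}\widehat\partial f(x),\qquad
\partial^\infty f(\infty;u)=\Limsup_{x\xrightarrow{u}\infty,\ r\downarrow0}r\partial f(x).
\end{gather*}
Dropping the direction gives the larger sets $N(\infty;\Omega)$, $\partial f(\infty)$ and $\partial^\infty f(\infty)$ of \cite{KNP}.

For $h\colon\R^n\to\R^m$, the modulus $\lip h(\infty)$ is the infimum of the numbers $L$ such that $h$ is $L$-Lipschitz outside some ball.

\subsection{Definable sets}

Fix an o-minimal structure on the real field. This is a collection of subsets of the spaces $\R^N$, called \emph{definable}, that contains the semialgebraic sets, is stable under Boolean operations, products and projections, and whose members in $\R$ are finite unions of points and intervals. A map is definable if its graph is. Sets described by first-order formulas in definable data, such as the graphs of the normal cones above, are definable.

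\begin{lemma}[{see \cite[Chapters 3, 4, 6 and 7]{vdD}}]\label{omin}
The following assertions hold.
\begin{enumerate}[{\rm(i)}]
\item A definable function on $(0,1)$ has a limit in $[-\infty,+\infty]$ at $0$.
\item A definable set-valued map with nonempty values has a definable selection.
\item A definable map on a nonempty open set is $C^1$ on a nonempty open subset. If the domain is $I\times(0,1)$ with $I$ an open interval, this subset can be taken of the form $I'\times(0,s_0)$.
\item A definable subset of $\R^N$ with empty interior has dimension less than $N$. In particular, it has measure zero.
\end{enumerate}
\end{lemma}

\section{Necessary and sufficient conditions for stable error bounds at infinity}\label{S3}

From now on, we assume that the closed set
\[
E:=\{(x,y)\in\Omega\times\R^m\;:\;g(x)\le y\}
\]
is nonempty. For a continuous map $h\colon\R^n\to\R^m$, put
\[
S(h):=\{x\in\Omega\;:\;g(x)\le h(x)\},\qquad r_h(x):=\|[g(x)-h(x)]_+\|+\delta_\Omega(x).
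\]
Thus $S=S(0)$. The function $r_h$ is l.s.c., and $r_h(x)$ is the distance from $h(x)$ to $\{y:(x,y)\in E\}$. If $S(h)\ne\emptyset$, let
\[
\Er(h):=\liminf_{x\to\infty,\ x\notin S(h)}\frac{r_h(x)}{d(x;S(h))}\in[0,+\infty].
\]
Then $S(h)$ has an error bound at infinity if and only if $\Er(h)>0$, and in that case every constant $\alpha>1/\Er(h)$ is admissible.

\begin{definition}
Let
\begin{align*}
\cN&:=\{(x,y,p,\lambda)\;:\;(x,y)\in E,\ \|\lambda\|=1,\ (p,-\lambda)\in\widehat N((x,y);E)\},\\
\cN_+&:=\{(x,y,p,\lambda)\in\cN\;:\;y\ge0,\ \text{and } y_i>0\text{ whenever }\lambda_i>0\}.
\end{align*}
We define
\[
\rho:=\lim_{R\to\infty}\inf\Big\{\max\Big\{\frac{\|y\|}{\|x\|},\|p\|\Big\}\;:\;(x,y,p,\lambda)\in\cN,\ \|x\|>R\Big\},
\]
and we define $\rho_+\ge\rho$ by the same formula with $\cN_+$ in place of $\cN$.
\end{definition}

Varying only $y$ shows that every element of $\cN$ satisfies
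\begin{equation}\label{compl}
\lambda\ge0,\qquad y_i=g_i(x)\ \text{ whenever }\lambda_i>0.
\end{equation}
For $m=1$ and $f=g+\delta_\Omega$, the elements of $\cN$ are therefore the quadruples $(x,f(x),p,1)$ with $p\in\widehat\partial f(x)$, which gives the formulas of the Introduction.

If $\phi\colon\R^n\to\R^m$ is $C^1$, a change of variables shows that the set $\cN$ of the system with data $g-\phi$ is
\begin{equation}\label{shift}
\{(x,\,y-\phi(x),\,p-D\phi(x)^T\lambda,\,\lambda)\;:\;(x,y,p,\lambda)\in\cN\}.
\end{equation}
In particular, when $g$ is $C^1$, the normal cone condition in the definition of $\cN$ amounts to \eqref{compl} together with $p\in\sum_i\lambda_i\nabla g_i(x)+\widehat N(x;\Omega)$.

The main result of this section is the following.

\begin{theorem}\label{main}
The following assertions hold.
\begin{enumerate}[{\rm(i)}]
\item Let $h$ be continuous, with $S(h)\ne\emptyset$ and $\lip h(\infty)<\infty$. Then
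\[
\Er(h)\ge\rho-\lip h(\infty),\qquad\text{and}\qquad\Er(h)\ge\rho_+-\lip h(\infty)\ \text{ if }h\ge0.
\]
In particular, if $S\ne\emptyset$ and $\rho_+>0$, then $S$ has an error bound at infinity with any constant $\alpha>1/\rho_+$.
\item Let $S\ne\emptyset$. If $\rho<\infty$, there is a $C^\infty$ map $h$ with $\lip h(\infty)=\rho$ such that $S(h)$ is nonempty and has no error bound at infinity. If $\rho_+<\infty$, the same holds with $h\ge0$ and $\lip h(\infty)=\rho_+$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first turns a small residual into an element of $\cN$. It is a smoothed form of the usual argument by Ekeland's principle, and the smoothing removes the need for a sum rule.

\begin{lemma}\label{descent}
Let $\sigma,\delta>0$, and let the continuous map $h$ be $L$-Lipschitz on a neighborhood of $B:=\B(z,\delta)$. Assume that $B\cap S(h)=\emptyset$ and $r_h(z)<\sigma\delta$. Then there is $(x,y,p,\lambda)\in\cN$ with
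\[
\|p\|\le L+\sigma,\qquad\|y-h(x)\|+\sigma\|x-z\|<\sigma\delta.
\]
If $h\ge0$, this element can be taken in $\cN_+$.
\end{lemma}

\begin{proof}
The l.s.c. function $r_h$ is positive on the compact set $B$. Choose $\eta>0$ with $\eta<\min_Br_h$ and $r_h(z)+(2+\sigma)\eta<\sigma\delta$. Mollifying $h$ gives a smooth map $\tilde h$ with $\|\tilde h-h\|\le\eta$ and $\|D\tilde h\|\le L$ on $B$, and with $\tilde h\ge0$ if $h\ge0$. Since $|r_{\tilde h}-r_h|\le\eta$ on $B$, we have $r_{\tilde h}>0$ on $B$.

The function
\[
\Phi(x,y):=\|y-\tilde h(x)\|+\sigma\sqrt{\eta^2+\|x-z\|^2}
\]
has compact sublevel sets on the nonempty closed set $E\cap(B\times\R^m)$. Let $(x,y)$ minimize it there. Then
\[
\|y-h(x)\|+\sigma\|x-z\|\le\Phi(x,y)+\eta\le r_{\tilde h}(z)+(1+\sigma)\eta<\sigma\delta.
\]
In particular, $x$ is interior to $B$. Minimality in $y$ gives $y=\max\{g(x),\tilde h(x)\}$ and $\|y-\tilde h(x)\|=r_{\tilde h}(x)>0$. Hence $\Phi$ is smooth near $(x,y)$, and $(p,-\lambda):=-\nabla\Phi(x,y)$ lies in $\widehat N((x,y);E)$. Explicitly,
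\[
\lambda=\frac{y-\tilde h(x)}{\|y-\tilde h(x)\|},\qquad p=D\tilde h(x)^T\lambda-\frac{\sigma(x-z)}{\sqrt{\eta^2+\|x-z\|^2}},
\]
so $\|\lambda\|=1$ and $\|p\|\le L+\sigma$. If $h\ge0$, then $y\ge\tilde h(x)\ge0$, and $\lambda_i>0$ implies $y_i>\tilde h_i(x)\ge0$.
\end{proof}

The second lemma turns an element of $\cN$ into a perturbation with a small residual.

\begin{lemma}\label{bump}
Let $(\bar x,\bar y,p,\lambda)\in\cN$, $L>\|p\|$, $T>\|\bar y\|/L$ and $\kappa>0$. Then there are $\delta\in(0,T)$ and an $L$-Lipschitz $C^\infty$ map $h$ such that
\begin{gather*}
\|h(x)\|\le L\,[T-\|x-\bar x\|]_+\quad\forall x\in\R^n,\\
\B(\bar x,\delta)\cap S(h)=\emptyset,\qquad r_h(\bar x)\le\kappa\delta.
\end{gather*}
If the element lies in $\cN_+$, one can take $h\ge0$.
\end{lemma}

\begin{proof}
We may assume $\kappa\le L$. Fix $\theta\in(0,1)$ with $(1-\theta)L\ge\|p\|+\theta$. Choose $\delta>0$ so small that $\|\bar y\|/L+4\delta\le T$ and
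\begin{equation}\label{normal}
\langle p,x-\bar x\rangle-\langle\lambda,y-\bar y\rangle\le\theta(\|x-\bar x\|+\|y-\bar y\|)
\end{equation}
for all $(x,y)\in E$ with $\|x-\bar x\|+\|y-\bar y\|\le(1+2L)\delta$. For an element of $\cN_+$, require also that $\bar y-2L\delta\lambda\ge0$.

Put $\epsilon:=\kappa\delta/2$ and define an $L$-Lipschitz path $c\colon[0,\infty)\to\R^m$ as follows. On $[0,\delta]$ let $c(s):=\bar y-(\epsilon+Ls)\lambda$. After time $\delta$, the path moves straight to $0$ with speed $L$ and then stays there. Since $\epsilon\le L\delta$,
\[
\|c(s)\|\le[\|\bar y\|+3L\delta-Ls]_+\le L\,[T-\delta-s]_+\quad\forall s\ge0.
\]
For an element of $\cN_+$ we also have $c\ge0$.

Let $h_0(x):=c(\|x-\bar x\|)$. If $s:=\|x-\bar x\|\le\delta$ and $y=h_0(x)$, then the left side of \eqref{normal} exceeds the right side by at least
\[
(1-\theta)\epsilon+\big((1-\theta)L-\|p\|-\theta\big)s>0.
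\]
So the graph of $h_0$ over $\B(\bar x,\delta)$, which is compact, misses the closed set $E$.

Let $h$ be the convolution of $h_0$ with a smooth probability density supported in $\B(0,\eta)$, where $\eta\le\min\{\delta,\epsilon/L\}$. Then $h$ is $L$-Lipschitz, satisfies the required bound on $\|h(x)\|$, and is nonnegative if $h_0$ is. Also $\|h-h_0\|\le L\eta$ everywhere. For small $\eta$, the graph of $h$ over $\B(\bar x,\delta)$ therefore misses $E$ as well. Finally, $r_h(\bar x)\le\|\bar y-h(\bar x)\|\le\epsilon+L\eta\le\kappa\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We argue with $\rho$ and $\cN$. The last sentences of Lemmas \ref{descent} and \ref{bump} make the same argument work with $\rho_+$, $\cN_+$ and nonnegative maps.

(i) We prove a uniform statement. Fix $\bar x\in\R^n$, $L,M\ge0$ and $0<\tau<\sigma$. Let $\mathcal H$ be the family of continuous maps $h$ such that $\bar x\in S(h)$ and, outside $\B(0,M)$, the map $h$ is $L$-Lipschitz with $\|h(x)\|\le M+L\|x\|$. We claim that if $L+\sigma<\rho$, then there is $R>0$ with
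\begin{equation}\label{uniform}
\tau\,d(z;S(h))\le r_h(z)\quad\text{whenever }h\in\mathcal H\text{ and }\|z\|>R.
\end{equation}

Otherwise there are $h_k\in\mathcal H$ and $z_k\to\infty$ such that $r_{h_k}(z_k)<\sigma\delta_k$, where $\delta_k:=(\tau/\sigma)\,d(z_k;S(h_k))$. The ball $\B(z_k,\delta_k)$ misses $S(h_k)$. Since $d(z_k;S(h_k))\le\|z_k-\bar x\|$, all its points have norm at least
\[
(1-\tau/\sigma)\|z_k\|-\|\bar x\|,
\]
which tends to infinity. For large $k$, Lemma \ref{descent} thus gives $(x_k,y_k,p_k,\lambda_k)\in\cN$ with $x_k\to\infty$, $\|p_k\|\le L+\sigma$ and
\begin{equation}\label{ybound}
\|y_k-h_k(x_k)\|\le\sigma(\delta_k-\|x_k-z_k\|)\le\sigma\,d(x_k;S(h_k))\le\sigma\|x_k-\bar x\|.
\end{equation}
Hence $\|y_k\|\le(L+\sigma)\|x_k\|+M+\sigma\|\bar x\|$. It follows that $\rho\le L+\sigma$, a contradiction. This proves \eqref{uniform}.

Now let $h$ be as in (i) and let $0<\tau<\rho-\lip h(\infty)$. Choose $L>\lip h(\infty)$ and $\sigma>\tau$ with $L+\sigma<\rho$. Then $h\in\mathcal H$ for suitable $\bar x$ and $M$, so $\Er(h)\ge\tau$.

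(ii) Fix $x_0\in S$. For $k\ge1$, put $L_k:=\rho+2/k$ and $q_k:=(\rho+1/k)/L_k<1$. Choose inductively $(x_k,y_k,p_k,\lambda_k)\in\cN$ with
\[
\max\Big\{\frac{\|y_k\|}{\|x_k\|},\|p_k\|\Big\}<\rho+\frac1k,\qquad(1-q_k)\|x_k\|>1+2\|x_{k-1}\|.
\]
Apply Lemma \ref{bump} with $L=L_k$, $T=q_k\|x_k\|$ and $\kappa=1/k$ to obtain $\delta_k$ and $h_k$. The map $h_k$ is supported in $B_k:=\B(x_k,q_k\|x_k\|)$. The balls $B_k$ are pairwise disjoint, form a locally finite family, and do not contain $x_0$. Thus $h:=\sum_{k\ge1}h_k$ is $C^\infty$, and $x_0\in S(h)$.

Outside a compact set, $h$ agrees with $\sum_{j\ge k}h_j$, whose derivative has norm at most $L_k$ on all of $\R^n$. Hence $\lip h(\infty)\le\rho$. As $h=h_k$ on $B_k\supset\B(x_k,\delta_k)$, we have
\[
d(x_k;S(h))\ge\delta_k,\qquad r_h(x_k)\le\delta_k/k.
\]
So $\Er(h)=0$, and (i) forces $\lip h(\infty)=\rho$.
\end{proof}

The condition $\rho>0$ can also be recognized from affine perturbations alone, provided that uniform constants are required.

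\begin{corollary}\label{equiv}
Let $\bar x\in S$, and put $h_A(x):=A(x-\bar x)$ for $A\in\R^{m\times n}$. The following are equivalent:
\begin{enumerate}[{\rm(a)}]
\item $\rho>0$;
\item $S(h)$ has an error bound at infinity for every $C^\infty$ map $h$ with $\lip h(\infty)=0$ and $S(h)\ne\emptyset$;
\item there are $\alpha,R,\epsilon>0$ such that $d(x;S(h_A))\le\alpha\,r_{h_A}(x)$ whenever $\|A\|\le\epsilon$ and $\|x\|>R$.
\end{enumerate}
Likewise, $\rho_+>0$ if and only if {\rm(b)} holds for all such maps with $h\ge0$.
\end{corollary}

\begin{proof}
Theorem \ref{main} gives (a)$\Leftrightarrow$(b) and the last assertion, and \eqref{uniform} gives (a)$\Rightarrow$(c).

Suppose that (c) holds and $\rho=0$. Then there is $(x,y,p,\lambda)\in\cN$ with $\|x\|>R$ such that
\[
\eta:=\frac{\|y\|+1}{\|x-\bar x\|}\le\epsilon,\qquad\alpha(\|p\|+\eta)<1.
\]
For $t\in(0,1)$, let $A_t:=(y-t\lambda)(x-\bar x)^T/\|x-\bar x\|^2$. Then $\|A_t\|\le\eta$ and $h_{A_t}(x)=y-t\lambda$, so $r_{h_{A_t}}(x)\le t$. By (c), there is $z_t$ with $\|z_t-x\|\le\alpha t$ and $(z_t,\,y-t\lambda+A_t(z_t-x))\in E$. Since $(p,-\lambda)\in\widehat N((x,y);E)$,
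\[
t+\langle p-A_t^T\lambda,z_t-x\rangle\le o(t)\quad\text{as }t\downarrow0.
\]
This yields $1\le\alpha(\|p\|+\eta)$, a contradiction.
\end{proof}

The next result shows that Theorem \ref{main} contains \cite[Theorem 3.1]{Tuyen} and its directional refinement in \cite{KTN}.

\begin{proposition}\label{compare}
Let $m=1$. Assume that for every unit vector $u$,
\begin{equation}\label{dir}
\partial^\infty g(\infty;u)\cap(-N_\Omega(\infty;u))\subset\{0\}\quad\text{and}\quad0\notin\partial g(\infty;u)+N_\Omega(\infty;u).
\end{equation}
Then $\rho>0$. In particular, \eqref{T} implies $\rho>0$.
\end{proposition}

\begin{proof}
If $\rho=0$, there are a unit vector $u$, points $x_k\xrightarrow{u}\infty$ and $p_k\in\widehat\partial(g+\delta_\Omega)(x_k)$ with $p_k\to0$. Lemma \ref{fuzzy} gives $x_k',x_k''\in\B(x_k,1)$, $a_k\in\widehat\partial g(x_k')$ and $b_k\in\widehat N(x_k'';\Omega)$ with $a_k+b_k\to0$. Note that $x_k',x_k''\xrightarrow{u}\infty$.

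A cluster point of $(a_k)$ would lie in $\partial g(\infty;u)\cap(-N_\Omega(\infty;u))$, contrary to the second condition in \eqref{dir}. So $\|a_k\|\to\infty$. A cluster point of $a_k/\|a_k\|$ then violates the first condition.
\end{proof}

\begin{example}\label{osc}
Let $n\ge2$, $\Omega=\R^n$ and $g(x)=\langle a,x\rangle+\sin\|x\|^2$ with $a\in\R^n$. Then $\nabla g(x)=a+2x\cos\|x\|^2$. As $2r\cos r^2$ takes every real value for arbitrarily large $r$,
\[
\partial g(\infty;u)=a+\R u,\qquad\partial g(\infty)=\R^n.
\]
Thus \eqref{T} and the hypothesis of Proposition \ref{compare} fail for every $a$. For $a\ne0$, the function $g$ even has infeasible critical points of arbitrarily large norm on the ray $\R_+a$. Nevertheless,
\[
\rho=\min_{\|u\|=1}\max\{|\langle a,u\rangle|,\,d(a;\R u)\}=\|a\|/\sqrt2.
\]
So for $a\ne0$ an error bound at infinity holds, and its radius of stability is $\|a\|/\sqrt2$.
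\end{example}

\begin{example}
Every feasible linear system $g_i(x)=\langle a_i,x\rangle-b_i$ on $\Omega=\R^n$ has $\rho_+>0$. Indeed, let $\bar x\in S$, let $(x,y,p,\lambda)\in\cN_+$, and put $I:=\{i:\lambda_i>0\}$. Then $p=\sum_{i\in I}\lambda_ia_i$, and $\langle a_i,x-\bar x\rangle>0$ for $i\in I$. Hence $\|p\|\ge d(0;\mathrm{co}\{a_i:i\in I\})>0$, and there are only finitely many sets $I$. In contrast, \eqref{dir} already fails for $\max\{x_1,-x_1\}$ on $\R^2$ in the direction $u=(0,1)$.
\end{example}

For a single unperturbed system, $\rho_+>0$ is not necessary in general. For instance, $g(x)=x_1+\sin x_1$ on $\R^2$ has a global error bound, while $\rho_+=0$. An exact formula is obtained by letting the distance to $S$ appear, in the spirit of the nonlocal and modified slopes of \cite{CK,Kruger}.

\begin{proposition}
Let $S\ne\emptyset$. Then
\[
\Er(0)=\liminf_{x\to\infty,\ (x,y,p,\lambda)\in\cN_+}\max\Big\{\frac{\|y\|}{d(x;S)},\|p\|\Big\}.
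\]
If $S$ is bounded, or if $m=1$ and $g+\delta_\Omega$ is convex, then $\Er(0)=\rho_+$.
\end{proposition}

\begin{proof}
By \eqref{compl}, elements of $\cN_+$ satisfy $x\notin S$. They also satisfy $\|y\|\ge r_0(x)$, which gives the inequality ``$\le$''. Conversely, let $\sigma>\tau>\Er(0)$. The construction leading to \eqref{ybound}, with $h_k=0$ and $L=0$, gives elements of $\cN_+$ with $x_k\to\infty$, $\|p_k\|\le\sigma$ and $\|y_k\|\le\sigma d(x_k;S)$. This proves the formula.

If $S$ is bounded, then $d(x;S)/\|x\|\to1$, so $\Er(0)=\rho_+$. In the convex case, $g(x)\le\|p\|\,d(x;S)$ on $\cN_+$ by the subgradient inequality. Thus $\rho_+\ge\Er(0)$, and Theorem \ref{main} gives equality.
\end{proof}

We now apply the two lemmas to global error bounds. For a Lipschitz map $h$, let $\|h\|_{\rm Lip}$ be the maximum of $\|h(0)\|$ and the Lipschitz constant of $h$, so that $\|h(x)\|\le\|h\|_{\rm Lip}(1+\|x\|)$. Put
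\[
\gamma:=\inf\Big\{\max\Big\{\frac{\|y\|}{1+\|x\|},\|p\|\Big\}\;:\;(x,y,p,\lambda)\in\cN\Big\}.
\]
This number is finite. Indeed, Lemma \ref{descent} with a sufficiently negative constant map $h$ and a large $\sigma$ shows that $\cN\ne\emptyset$. The next estimate resembles those of Renegar \cite{Renegar} for linear programs.

\begin{theorem}\label{global}
Let $S\ne\emptyset$.
\begin{enumerate}[{\rm(i)}]
\item If $\|h\|_{\rm Lip}\le\ell<\gamma$, then $S(h)\ne\emptyset$ and
\[
d(x;S(h))\le\frac{\gamma\,(1+d(0;S))}{(\gamma-\ell)^2}\,r_h(x)\quad\forall x\in\R^n.
\]
\item If $\ell>\gamma$, then for every $\alpha>0$ there are a $C^\infty$ map $h$ with $\|h\|_{\rm Lip}\le\ell$ and a point $x\in\Omega$ such that $d(x;S(h))>\alpha\,r_h(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first show that $\|h\|_{\rm Lip}\le\ell<\gamma$ implies
\begin{equation}\label{minbound}
(\gamma-\ell)\min\{d(z;S(h)),\,1+\|z\|\}\le r_h(z)\quad\forall z\in\R^n.
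\end{equation}
Otherwise $r_h(z)<\sigma\delta$ for some $z$ and some positive numbers $\sigma<\gamma-\ell$ and $\delta<\min\{d(z;S(h)),1+\|z\|\}$. Lemma \ref{descent} gives an element of $\cN$ with $\|p\|\le\ell+\sigma$ and
\[
\|y\|\le\ell(1+\|x\|)+\sigma(1+\|z\|-\|x-z\|)\le(\ell+\sigma)(1+\|x\|).
\]
This contradicts $\ell+\sigma<\gamma$.

Next, choose an integer $K\ge1$ with $\ell/K<\gamma-\ell$. For $0\le j\le K$, put $h_j:=(j/K)h$ and $\gamma_j:=\gamma-j\ell/K$. Take $x_0\in S$ with $\|x_0\|=d(0;S)$. If $j<K$ and $x_j\in S(h_j)$, then
\[
r_{h_{j+1}}(x_j)\le\frac{\ell}{K}(1+\|x_j\|)<\gamma_{j+1}(1+\|x_j\|).
\]
Applying \eqref{minbound} to $h_{j+1}$, we obtain $x_{j+1}\in S(h_{j+1})$ with
\[
\|x_{j+1}-x_j\|\le\frac{\ell\,(1+\|x_j\|)}{K\gamma_{j+1}},\qquad\text{whence}\qquad1+\|x_{j+1}\|\le\frac{\gamma_j}{\gamma_{j+1}}(1+\|x_j\|).
\]
Thus $x_K\in S(h)$, and $C:=1+\|x_K\|\le\gamma(1+d(0;S))/(\gamma-\ell)$. Since $C\ge1$ and $d(x;S(h))\le C(1+\|x\|)$, we have
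\[
d(x;S(h))\le C\min\{d(x;S(h)),\,1+\|x\|\}.
\]
The estimate now follows from \eqref{minbound}.

(ii) Take $(x,y,p,\lambda)\in\cN$ with $\|p\|<\ell$ and $\|y\|<\ell(1+\|x\|)$. Apply Lemma \ref{bump} with $L=\ell$, $T=1+\|x\|$ and $\kappa<1/\alpha$. The resulting map satisfies $\|h(0)\|\le\ell$ and $d(x;S(h))\ge\delta>\alpha\,r_h(x)$.
\end{proof}

\section{Generic error bounds for definable systems}\label{S4}

In this section, $\Omega$ and $g_1,\ldots,g_m$ are definable. For $A\in\R^{m\times n}$ and $b\in\R^m$, put
\[
S(A,b):=\{x\in\Omega\;:\;g(x)\le Ax+b\}.
\]
Perturbing $b$ alone need not produce an error bound, even for quadratic data.

\begin{example}\label{quad}
Let $\Omega=\R^2$ and $g(x)=(x_1,\,-x_1,\,x_2-x_1^2)$. The coordinate $x_2$ is bounded above on each nonempty set $S(0,b)$. At the point $(t,t^2)$, the distance to $S(0,b)$ therefore grows like $t^2$, while the residual is $O(t)$. So no $b$ yields an error bound at infinity.
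\end{example}

Let $\rho(A)$ be the constant $\rho$ of the system with data $g(x)-Ax$, and put
\[
\Sigma:=\{A\in\R^{m\times n}\;:\;\rho(A)=0\}.
\]
The following theorem combines a statement of Sard type with a distance formula of Eckart--Young type (compare \cite{DLR}).

\begin{theorem}\label{EY}
The set $\Sigma$ is closed and definable, $\dim\Sigma<mn$, and
\begin{equation}\label{dist}
\rho(A)=d(A;\Sigma)\quad\forall A\in\R^{m\times n}.
\end{equation}
Consequently, if $A\notin\Sigma$, then every nonempty set $S(A,b)$ has an error bound at infinity with any constant $\alpha>1/d(A;\Sigma)$.
\end{theorem}

We need two lemmas. Let $G_0$ be the graph of $N(\cdot;E)$, and let
\[
G_\infty:=\{(w,\nu)\;:\;\exists\,s_k\downarrow0,\ z_k\in E,\ \nu_k\in\widehat N(z_k;E)\text{ with }(s_kz_k,\nu_k)\to(w,\nu)\}.
\]
The first lemma is closely related to the projection formula of \cite{BDLS} and to the existence of definable Thom stratifications \cite{Loi}. We give a direct proof.

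\begin{lemma}\label{iso}
Let $G$ be $G_0$ or $G_\infty$, and let $t\mapsto(w(t),\nu(t))\in G$ be a definable $C^1$ curve on an open interval $I$. Then $\langle\nu(t),w'(t)\rangle=0$ on $I$. Moreover, $\langle\nu,w\rangle=0$ for all $(w,\nu)\in G_\infty$.
\end{lemma}

\begin{proof}
Suppose that the first assertion fails. After shrinking $I$, we may assume that $\langle\nu,w'\rangle$ vanishes nowhere on $I$.

For $s\in(0,1)$, put $E_s:=E$ if $G=G_0$, and $E_s:=sE$ if $G=G_\infty$. Let $\Gamma_s$ be the graph of $\widehat N(\cdot;E_s)$, and note that $\widehat N(sz;sE)=\widehat N(z;E)$. For each $t$, the definable function $s\mapsto e(t,s):=d((w(t),\nu(t));\Gamma_s)$ has lower limit $0$ at $0$. By Lemma \ref{omin}(i), it tends to $0$. Select definably a point $(W(t,s),V(t,s))\in\Gamma_s$ within distance $e(t,s)+s$ of $(w(t),\nu(t))$. Then
\[
(W(t,s),V(t,s))\to(w(t),\nu(t))\quad\text{as }s\downarrow0,\ \text{ for each }t\in I.
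\]
Shrinking $I$ again, we may assume that $W$ is $C^1$ on $I\times(0,s_0)$. For fixed $s$, the curve $W(\cdot,s)$ lies in $E_s$. Testing the Fr\'echet normal $V(t,s)$ along this curve in both directions gives
\begin{equation}\label{orth}
\langle V(t,s),\partial_tW(t,s)\rangle=0.
\end{equation}

Let $\psi(t,s)$ be a coordinate of $W(t,s)-w(t)$. The limit of $\partial_t\psi(t,s)$ as $s\downarrow0$ exists in $[-\infty,+\infty]$. We claim that it is $0$ for all but finitely many $t$. Otherwise, after a change of sign, it is positive on an interval. There we can select a definable $c(t)\in(0,s_0)$ such that $\partial_t\psi(t,s)>c(t)$ for $0<s<c(t)$. On some subinterval $[t_1,t_2]$ with $t_1<t_2$, the function $c$ is continuous, so $c\ge c_0>0$. Then
\[
\psi(t_2,s)-\psi(t_1,s)\ge c_0(t_2-t_1)\quad\text{for }0<s<c_0.
\]
This is impossible, because the left side tends to $0$ as $s\downarrow0$.

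Hence $\partial_tW(t,s)\to w'(t)$ for some $t\in I$. Passing to the limit in \eqref{orth} gives $\langle\nu(t),w'(t)\rangle=0$, a contradiction.

For the last assertion, apply the first one to the curve $t\mapsto(tw,\nu)\in G_\infty$, $t>0$.
\end{proof}

The second lemma is a case of a result of Kahan, Parlett and Jiang \cite{KPJ}. We include its short proof.

\begin{lemma}\label{matrix}
Let $u,p\in\R^n$ and $\lambda,v\in\R^m$ satisfy $\|u\|=\|\lambda\|=1$ and $\langle p,u\rangle=\langle\lambda,v\rangle$. Then there is $B\in\R^{m\times n}$ with $Bu=v$, $B^T\lambda=p$ and $\|B\|=\max\{\|v\|,\|p\|\}$.
\end{lemma}

\begin{proof}
By transposition, we may assume $\|p\|\le\|v\|$. Put $a:=\langle p,u\rangle$. If $p=au$, take $B=vu^T$. Otherwise, write $p=au+cu'$ and $v=a\lambda+e\lambda'$, with unit vectors $u'\perp u$, $\lambda'\perp\lambda$ and $0<c\le e$. The vector $v':=e\lambda-a\lambda'$ is orthogonal to $v$ and has the same norm. So $B:=vu^T+(c/e)\,v'u'^T$ has the required properties.
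\end{proof}

\begin{proof}[Proof of Theorem \ref{EY}]
Let $\cJ$ be the definable set of all limits
\[
(u,v,p,\lambda)=\lim_{k\to\infty}\Big(\frac{x_k}{\|x_k\|},\frac{y_k}{\|x_k\|},p_k,\lambda_k\Big),\qquad(x_k,y_k,p_k,\lambda_k)\in\cN,\quad x_k\to\infty.
\]
Each of them satisfies $((u,v),(p,-\lambda))\in G_\infty$. By Lemma \ref{iso},
\begin{equation}\label{euler}
\langle p,u\rangle=\langle\lambda,v\rangle\quad\forall(u,v,p,\lambda)\in\cJ.
\end{equation}
From \eqref{shift}, by passing to convergent subsequences, we get
\begin{equation}\label{rhoA}
\rho(A)=\inf_{(u,v,p,\lambda)\in\cJ}\max\{\|v-Au\|,\|p-A^T\lambda\|\},
\end{equation}
and the infimum is attained when it is finite. If $\cJ=\emptyset$, then $\Sigma=\emptyset$ and both sides of \eqref{dist} are $+\infty$. So assume $\cJ\ne\emptyset$.

By \eqref{rhoA}, the function $\rho(\cdot)$ is definable and $1$-Lipschitz. Hence $\Sigma$ is closed and definable, and $\rho(A)\le d(A;\Sigma)$. Let $(u,v,p,\lambda)$ attain the infimum in \eqref{rhoA}. By \eqref{euler}, $\langle p-A^T\lambda,u\rangle=\langle\lambda,v-Au\rangle$. Lemma \ref{matrix} then gives a matrix $B$ with
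\[
(A+B)u=v,\qquad(A+B)^T\lambda=p,\qquad\|B\|=\rho(A).
\]
Thus $A+B\in\Sigma$, which proves \eqref{dist}.

Suppose that $\Sigma$ has nonempty interior. By Lemma \ref{omin}(ii) and (iii), there are definable $C^1$ maps $A\mapsto u(A)$ and $A\mapsto\lambda(A)$ on some open ball such that
\[
(u(A),\,Au(A),\,A^T\lambda(A),\,\lambda(A))\in\cJ.
\]
Let $A_0$ be the center of this ball. For small $|t|$, put $A_t:=A_0+t\lambda(A_0)u(A_0)^T$, $u_t:=u(A_t)$ and $\lambda_t:=\lambda(A_t)$. Apply Lemma \ref{iso} to $w(t)=(u_t,A_tu_t)$ and $\nu(t)=(A_t^T\lambda_t,-\lambda_t)$. This gives
\[
0=\langle A_t^T\lambda_t,u_t'\rangle-\langle\lambda_t,A_t'u_t+A_tu_t'\rangle=-\langle\lambda_t,A_t'u_t\rangle.
\]
At $t=0$ the right side is $-1$, a contradiction. Therefore $\dim\Sigma<mn$.

The last assertion follows from Theorem \ref{main}(i), applied to the data $g(x)-Ax$ and the constant map $h=b$.
\end{proof}

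\begin{remark}
Formula \eqref{dist} can fail without definability. In Example \ref{osc} we have $\Sigma=\{a^T\}$ and $\rho(0)=\|a\|/\sqrt2$.
\end{remark}

For a single definable inequality, we obtain a converse to \cite[Theorem 3.1]{Tuyen}.

\begin{corollary}
Let $m=1$ and $f:=g+\delta_\Omega$. Then $\rho=d(0;\partial f(\infty))$. In particular, if $\Omega=\R^n$ and $S\ne\emptyset$, the condition $0\notin\partial g(\infty)$ is equivalent to each of the stability properties {\rm(b)} and {\rm(c)} of Corollary \ref{equiv}.
\end{corollary}

\begin{proof}
The inequality ``$\ge$'' holds by the definition of $\rho$. Let $x_k\to\infty$ and $p_k\in\widehat\partial f(x_k)$ with $p_k\to p$. If $f(x_k)/\|x_k\|$ were unbounded, scaling by $s_k=1/|f(x_k)|$ along a subsequence would give $((0,\pm1),(p,-1))\in G_\infty$, contrary to Lemma \ref{iso}. So $(u,v,p,1)\in\cJ$ for some $u$ and $v$. By \eqref{euler}, $|v|\le\|p\|$, and hence $\rho\le\|p\|$.
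\end{proof}

We can now extend Hoffman's theorem to generic definable systems. At finite points, the argument below is an instance of Ioffe's Sard theorem \cite{Ioffe}. The control at infinity comes from Theorem \ref{EY}.

\begin{theorem}\label{generic}
There is a closed definable set $Z\subset\R^{m\times n}\times\R^m$ with $\dim Z<mn+m$ and the following property. If $(A_0,b_0)\notin Z$ and $S(A_0,b_0)\ne\emptyset$, then there is $\alpha>0$ such that, for all $(A,b)$ near $(A_0,b_0)$, the set $S(A,b)$ is nonempty and
\[
d(x;S(A,b))\le\alpha\|[g(x)-Ax-b]_+\|\quad\forall x\in\Omega.
\]
\end{theorem}

\begin{proof}
By \eqref{shift}, the constant $\gamma$ of the system with data $g(x)-Ax-b$ is
\[
\gamma(A,b)=\inf_{(x,y,p,\lambda)\in\cN}\max\Big\{\frac{\|y-Ax-b\|}{1+\|x\|},\|p-A^T\lambda\|\Big\}.
\]
This function is definable and Lipschitz, so its zero set $Z$ is closed and definable. Theorem \ref{global}(i) gives the stated property outside $Z$. It remains to show that $Z$ has empty interior.

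Otherwise, by Theorem \ref{EY}, there are $A\notin\Sigma$ and an open ball $U\subset\R^m$ with $\{A\}\times U\subset Z$. Let $b\in U$. Since $\rho(A)>0$, the points $x_k$ of a minimizing sequence for $\gamma(A,b)=0$ are bounded. Passing to a limit, we find a point $x$ and a unit vector $\lambda$ with
\[
((x,Ax+b),(A^T\lambda,-\lambda))\in G_0.
\]
On a smaller ball, with center $\bar b$, we can select $x(b)$ and $\lambda(b)$ definably and of class $C^1$. Apply Lemma \ref{iso} along $b_t:=\bar b+t\lambda(\bar b)$. The terms containing the derivative of $x(b_t)$ cancel, and we get $\langle\lambda(b_t),\lambda(\bar b)\rangle=0$. This is false at $t=0$.
\end{proof}

Bolte, Hochart and Pauwels \cite{BHP} showed that, for smooth definable constraints, the relaxed system $g_i(x)\le t$ satisfies the Mangasarian--Fromovitz condition for all but finitely many $t$. By Example \ref{quad}, such relaxations need not give a global error bound. A tolerance of linear growth does.

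\begin{theorem}\label{relax}
Let $S\ne\emptyset$. For all but finitely many $t>0$, the system
\[
x\in\Omega,\qquad g_i(x)-t\sqrt{1+\|x\|^2}\le0,\quad i=1,\ldots,m,
\]
has a global error bound.
\end{theorem}

\begin{proof}
Put $\omega(x):=\sqrt{1+\|x\|^2}$ and $\one:=(1,\ldots,1)\in\R^m$. The system is feasible, and by \eqref{shift} its constant $\gamma$ is
\[
\gamma_t=\inf_{(x,y,p,\lambda)\in\cN}\max\Big\{\frac{\|y-t\omega(x)\one\|}{1+\|x\|},\ \|p-t\langle\lambda,\one\rangle\nabla\omega(x)\|\Big\}.
\]
By Theorem \ref{global}(i), it suffices to show that $\gamma_t=0$ for only finitely many $t$.

Let $\gamma_t=0$, and take a minimizing sequence in which $x_k$ either converges or tends to infinity in some direction. In the limit we obtain a unit vector $\lambda\ge0$ for which one of the following holds:
\begin{align*}
&\big((x,\,t\omega(x)\one),\ (t\langle\lambda,\one\rangle\nabla\omega(x),\,-\lambda)\big)\in G_0&&\text{for some }x\in\R^n,\\
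&\big((u,\,t\one),\ (t\langle\lambda,\one\rangle u,\,-\lambda)\big)\in G_\infty&&\text{for some unit vector }u.
\end{align*}
If there were infinitely many such $t$, one alternative would hold on an interval. After shrinking the interval, we could select $\lambda$ and $x$ (or $u$) as definable $C^1$ functions of $t$.

In the first case, Lemma \ref{iso} gives $\langle\lambda,\one\rangle\,\omega(x)=0$. In the second case it gives $\langle\lambda,\one\rangle=0$, since $\langle u,u'\rangle=0$. Both are impossible, because $\langle\lambda,\one\rangle\ge1$ and $\omega\ge1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} D. Az\'e and J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, ESAIM Control Optim. Calc. Var. 10 (2004), 409--425.

\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007), 556--572.

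\bibitem{BHP} J. Bolte, A. Hochart and E. Pauwels, Qualification conditions in semialgebraic programming, SIAM J. Optim. 28 (2018), 1867--1891.

\bibitem{BZ} J. M. Borwein and Q. J. Zhu, \emph{Techniques of Variational Analysis}, Springer, New York, 2005.

\bibitem{CK} N. D. Cuong and A. Y. Kruger, Error bounds revisited, arXiv:2012.03941.

\bibitem{DHP} S. T. Dinh, H. V. H\`a and T. S. Pham, H\"older-type global error bounds for non-degenerate polynomial systems, arXiv:1411.0859.

\bibitem{DLR} A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, The radius of metric regularity, Trans. Amer. Math. Soc. 355 (2003), 493--517.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{Gfrerer} H. Gfrerer, First order and second order characterizations of metric subregularity and calmness of constraint set mappings, SIAM J. Optim. 21 (2011), 1439--1474.

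\bibitem{Ha} H. V. H\`a, Global H\"olderian error bound for nondegenerate polynomials, SIAM J. Optim. 23 (2013), 917--933.

\bibitem{HH} H. V. H\`a and P. D. Ho\`ang, Fedoryuk values and stability of global H\"olderian error bounds for polynomial functions, arXiv:1902.05972.

\bibitem{Han} Y. Han, Global and local error bounds: characterizations via directional derivatives and tangent cones, arXiv:2607.29004.

\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{Ioffe} A. D. Ioffe, A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335 (2007), 882--901.

\bibitem{KPJ} W. Kahan, B. N. Parlett and E. Jiang, Residual bounds on approximate eigensystems of nonnormal matrices, SIAM J. Numer. Anal. 19 (1982), 470--484.

\bibitem{KTN} L. N. Kien, N. V. Tuyen and T. V. Nghi, Directional subdifferentials at infinity and its applications, arXiv:2510.09179.

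\bibitem{KNP} D. S. Kim, M. T. Nguyen and T. S. Pham, Subdifferentials at infinity and applications in optimization, arXiv:2307.15861.

\bibitem{Kruger} A. Y. Kruger, Nonlinear metric subregularity, arXiv:1502.06159.

\bibitem{KLT} A. Y. Kruger, M. A. L\'opez and M. A. Th\'era, Perturbation of error bounds, Math. Program. 168 (2018), 533--554.

\bibitem{Loi} T. L. Loi, Thom stratifications for functions definable in o-minimal structures on $(\R,+,\cdot)$, C. R. Acad. Sci. Paris S\'er. I 324 (1997), 1391--1394.

\bibitem{LT} Z.-Q. Luo and P. Tseng, Perturbation analysis of a condition number for linear systems, SIAM J. Matrix Anal. Appl. 15 (1994), 636--660.

\bibitem{NKT} H. V. Ngai, A. Y. Kruger and M. Th\'era, Stability of error bounds for semi-infinite convex constraint systems, SIAM J. Optim. 20 (2010), 2080--2096.

\bibitem{NP} M. T. Nguyen and T. S. Pham, The radius of metric regularity at infinity, arXiv:2502.09134.

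\bibitem{Renegar} J. Renegar, Some perturbation theory for linear programming, Math. Program. 65 (1994), 73--91.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

\bibitem{Tuyen} N. V. Tuyen, On error bounds and optimality conditions at infinity, arXiv:2311.01758.

\bibitem{WTY} Z. Wei, M. Th\'era and J.-C. Yao, Perturbation analysis of error bounds for convex functions on Banach spaces, arXiv:2410.03687.

\end{thebibliography}

\end{document}
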